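# Safe Buffer Sizes for Current-State Opacity under Dynamic Information Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic information release mechanism (DIRM) of Hou, Yin and Li, classified events are held until the system visits a release state, and any number of them can be held. In this paper, we ask what happens when the buffer has capacity $K$ and is flushed whenever it fills. We determine exactly which sets of capacities can violate current-state opacity. If release is triggered by observable downgrading events, they are the ultimately periodic sets that are closed under taking divisors. If release is state-dependent, they are the sets accepted by nondeterministic register machines in $O(K)$ steps. For example, some finite system is opaque at capacity $K$ if and only if $K$ is prime. Whether some capacity is safe is undecidable in both settings, even for systems that are opaque with an unbounded buffer. Whether every capacity is safe is PSPACE-complete in the first setting and undecidable in the second. In contrast, if flushing is triggered by a time-out counted in observable events, the safe time-outs form a computable ultimately periodic set.

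*Keywords:* Opacity, Discrete-Event Systems, Information Release, Finite Buffers, Min-Plus Automata

## 1 Introduction

A system is current-state opaque if an intruder who knows its model and watches its outputs can never be certain that the present state is secret [13]. This property has been studied for discrete-event systems under many observation models; see the surveys [9, 15]. Under *Orwellian* observations [5], an event that is hidden when it occurs may become visible later. Mullins and Yeddes [11] let downgrading events trigger such disclosures, and Bérard and Mullins [4] treat rational observation functions.

Hou, Yin and Li [8] introduced the *dynamic information release mechanism* (DIRM), in which held events are published when the system enters a release state. They showed that opacity must then be defined through the whole history of observations, and they gave a verification algorithm. They also point out that their definition needs infinite memory for the unreleased events.

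An implementation has finite memory, so it needs a rule for limiting the buffer. There are three obvious choices.

- **Discarding.** Events that do not fit are lost. This preserves opacity (Remark 1), but the published log is incomplete.
- **Time-out.** The buffer is released when its oldest entry reaches a given age.
- **Flushing when full.** The buffer is released as soon as it contains $K$ events. This loses nothing and bounds the buffer for every system.

In this paper, we investigate the third rule and ask: *for which capacities $K$ is a given system opaque?* One might expect a threshold above which all capacities are safe. However, a finite buffer informs the intruder even when it releases nothing, since the absence of a flush shows that fewer than $K$ events are being held. This can exclude every non-secret explanation of an observation while leaving a secret one.

Let $\mathrm{Leak}(G)$ be the set of finite capacities at which system $G$ is not opaque. Our contributions are as follows.

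- First, we reduce opacity at capacity $K$ to a threshold comparison between two min-plus functions. For a given $K$, written in binary, verification is PSPACE-complete (Theorem 1).
- Second, we consider release triggered by observable downgrading events. The sets $\mathrm{Leak}(G)$ are then exactly the ultimately periodic sets closed under taking divisors (Theorem 2). Nevertheless, the least safe capacity has no computable bound (Theorem 3).
- Finally, we consider state-dependent release. The sets $\mathrm{Leak}(G)$ are then exactly those accepted by nondeterministic register machines in $O(K)$ steps (Theorem 4). One release state, one releasable event and two observable events suffice to obtain all of them.

Thus a finite buffer sharply separates the state-dependent trigger of [8] from the event trigger of [11]. The design questions have the following status (Theorems 3 and 5), where $\Sigma^0_i$ and $\Pi^0_i$ denote levels of the arithmetical hierarchy.

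| Is the system opaque for | Event-triggered release | State-dependent release |
|---|---|---|
| every capacity? | PSPACE-complete | $\Pi^0_1$-complete |
| some capacity? | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
| all large capacities? | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete |
| infinitely many capacities? | $\Sigma^0_1$-complete | $\Pi^0_2$-complete |

All four questions become decidable if there is only one observable event, or if the capacity is replaced by a time-out counted in observable events (Proposition 3).

To our knowledge, the dependence of opacity on the capacity of a release buffer has not been studied. Wang, Baldi, Yu and Yin [14] delay observations by $K$ steps, and their notion of opacity is monotone in $K$. André, Dépernet and Lefaucheux [3] study timed automata whose observations are collected in a buffer that is read once per time unit. In neither model does the number of held events trigger a release.

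The closest technical work concerns weighted automata. Krob [10] proved that comparing min-plus automata is undecidable. Almagor, Boker and Kupferman [2] gave a proof in which separate runs check the tests of a counter machine. Our Lemma 3 adapts their idea to machines that can copy registers. The same idea is used in [1] to show that one cannot decide whether some initial value, or some counter bound, makes a one-counter net universal. These are undecidability results. Our main theorems describe the entire set of parameter values, which also requires matching upper bounds.

Section 2 fixes notation, and Section 3 introduces the finite-buffer model. Section 4 treats a given capacity. Sections 5 and 6 prove the two characterizations. Section 7 presents a case study, and Section 8 concludes. Some supporting proofs are placed in the appendix.

## 2 Preliminaries

### 2.1 System Model

As in [8], a system is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function, secret states $X_S\subseteq X$ and release states $X_r\subseteq X$. Its generated language is $\mathcal L(G)$, and $\delta(s)$ abbreviates $\delta(x_0,s)$. A string $s$ is *secret* if $\delta(s)\in X_S$. The events are partitioned as
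$$\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}\,\dot\cup\,\Sigma_r$$
into observable, unobservable and releasable events.

Let $P_o$ and $P$ be the natural projections onto $\Sigma_o$ and $\Sigma_o\cup\Sigma_r$, respectively. We call $P(s)$ the *record* of $s$. The *load* $|s|_r$ is the number of releasable events in $s$.

We write $\mathbb N_+=\{1,2,\dots\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. A set $U\subseteq\mathbb N_+$ is *ultimately periodic* if, for some $p\ge1$, we have $K\in U\Leftrightarrow K+p\in U$ for all large $K$. It is *effectively* so if a finite automaton for $\{1^K:K\in U\}$ can be computed from the given data. It is *divisor-closed* if it contains all positive divisors of its elements.

### 2.2 Min-Plus Automata and Register Machines

A *min-plus automaton* is a nondeterministic finite automaton whose transitions carry weights in $\mathbb N$. Its value on a word is the least total weight of an accepting run, or $\infty$ if there is none. For functions $f,g$ from words to $\overline{\mathbb N}$, define
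$$\mathrm{Gap}(f,g)=\{K\in\mathbb N_+:\ f(\alpha)<K\le g(\alpha)\text{ for some word }\alpha\}.$$

A *register machine* is a finite directed graph with an initial location, a final location and finitely many registers over $\mathbb N$. Each edge carries an assignment or a guard of one of the forms
$$\mathsf x:=\mathsf x+1,\qquad \mathsf x:=\mathsf y,\qquad \mathsf x\le\mathsf y,\qquad \mathsf x<\mathsf y .$$
All registers start at zero, except for the input register if there is one. A *path* always starts at the initial location. It is an *execution* if all its guards hold, and it is *accepting* if it ends at the final location.

The assignment $\mathsf x:=\mathsf x$ serves as an idle step, and copying an unused register serves as a reset. A counter with increments, decrements and zero tests can be represented as the difference of two registers.

**Definition 1.** A set $U\subseteq\mathbb N_+$ is a *linear-time set* if there are a register machine and a constant $c\in\mathbb N_+$ with the following properties. On input $K\in U$, the machine has an accepting execution of length at most $cK$. On input $K\notin U$, it has no accepting execution.

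Note that time is measured against the value of $K$, not its number of digits.

## 3 Opacity under a Finite Release Buffer

### 3.1 The Buffered Projection

Fix a capacity $K\in\mathbb N_+\cup\{\infty\}$. The buffer starts empty, and every releasable event is added to it when it occurs. After each event, a *release* takes place if the buffer is nonempty and

- the current state is in $X_r$; or
- the buffer contains $K$ events.

A release empties the buffer. Cutting $s\in\mathcal L(G)$ after each release gives a factorization $s=y_1\cdots y_j\,y$ into *blocks* $y_1,\dots,y_j$ and a possibly empty *tail* $y$. The observation and the history of $s$ are
$$P_K(s)=P(y_1\cdots y_j)\,P_o(y),\qquad H_K(s)=\{P_K(s'):s'\text{ is a prefix of }s\}.$$

**Definition 2.** Capacity $K$ is *safe* for $G$ if every secret string $s\in\mathcal L(G)$ has a *cover*, that is, a non-secret string $t\in\mathcal L(G)$ with $H_K(t)=H_K(s)$. We denote by $\mathrm{Leak}(G)$ the set of finite capacities that are not safe.

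The intruder is thus assumed to know $K$. For $K=\infty$, these definitions give the DIRM projection, history and current-state opacity of [8]. Hereafter, capacities are finite unless stated otherwise.

**Remark 1.** Suppose instead that a full buffer discards further events until the next visit to $X_r$. The release instants are then those of the unbounded buffer, and the intruder's history is a function of $H_\infty(s)$. Hence discarding preserves opacity.

### 3.2 Equivalence of Histories

The *signature* of a block $y_i$ is the pair $(P(y_i),e_i)$, where $e_i=1$ if the last event of $y_i$ is observable and $e_i=0$ otherwise.

**Lemma 1.** *Two strings have the same history if and only if they have the same sequence of block signatures and their tails have the same observable projection.*

*Proof.* The observation changes exactly at observable events and at releases, and each change makes it longer. Hence the history determines the sequence of successive observations.

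In this sequence, the releases are the changes that increase the number of releasable events. The observation after the $i$th release is $P(y_1\cdots y_i)$, and $e_i=1$ exactly when that change also increases the number of observable events. The last observation then determines $P_o(y)$.

Conversely, the observations during block $y_i$, before its release, are the words $P(y_1\cdots y_{i-1})\beta$. Here $\beta$ ranges over the prefixes of $P_o(y_i)$, with the full word omitted exactly when $e_i=1$. Those during the tail are determined in the same way by $P_o(y)$. ∎

**Remark 2.** We describe the systems constructed below as nondeterministic automata with silent moves. An observable end marker $\#$ leads to a secret sink or to a non-secret sink. No other state is secret, so only strings ending in $\#$ need a cover or can serve as one.

To obtain a deterministic system, precede each transition by its own unobservable event, through a new state outside $X_S\cup X_r$. To use only two observable events, encode the observable alphabet by binary words of equal length. By Lemma 1, neither change affects the safe capacities of our constructions.

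**Example 1.** Let $U$ be ultimately periodic. Consider the system $G_U$ with $X_r=\emptyset$, $\Sigma_r=\{h\}$ and $\Sigma_o=\{a,\#\}$, in which the records leading to the two sinks are
$$(ha)^{n-1}\#\quad\text{(secret)},\qquad (ha)^{n-1}h\,\#\quad\text{(non-secret)},\qquad n\in U.$$
Both languages are regular. A secret string can only be covered by the non-secret record with the same $n$. This succeeds unless the $n$th occurrence of $h$ causes a flush, that is, unless $K$ divides $n$. Hence capacity $\infty$ is safe, and $\mathrm{Leak}(G_U)$ consists of all divisors of elements of $U$.

## 4 Verification for a Given Capacity

### 4.1 Blocks and Tails

Following the augmented system of [8], we add a bit recording whether an event is being held. Let
$$Q=(X\times\{0\})\cup\big((X\setminus X_r)\times\{1\}\big).$$
There is a transition $(x,b)\xrightarrow{\sigma}(\delta(x,\sigma),b')$ whenever its target is defined and lies in $Q$, where $b'=1$ if and only if $b=1$ or $\sigma\in\Sigma_r$. A string is *quiet from $x$* if it labels a path from $(x,0)$. This notion does not depend on $K$.

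The possible tails from $x$ are the quiet strings of load less than $K$. The possible blocks from $x$ are the strings $y=y'\sigma$, defined at $x$, such that $y'$ is quiet and one of the following holds:

- **(E)** $1\le|y|_r<K$ and $\delta(x,y)\in X_r$;
- **(F)** $|y|_r=K$ and $\sigma\in\Sigma_r$.

For $B\subseteq X$ and a signature $(z,e)$ with $1\le|z|_r\le K$, let $\mathrm{Post}_K(B,z,e)$ be the set of states reached from $B$ by blocks with this signature. Let $\mathcal R_K\subseteq2^X$ be the least family that contains $\{x_0\}$ and is closed under these operations. Its nonempty members are the intruder's possible estimates of the state at which the tail begins.

For $\alpha\in\Sigma_o^*$, let $f_B(\alpha)$ be the least load of a quiet string with observable projection $\alpha$ that leads from $B$ to a secret state. Define $g_B(\alpha)$ likewise for non-secret states. In both definitions, $\min\emptyset=\infty$.

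These functions can be computed with matrices. Let $W(\alpha)[q,q']$ be the least load of a path from $q$ to $q'$ in $Q$ with observable projection $\alpha$. Writing $\otimes$ for the min-plus product, we have
$$W(\alpha\beta)=W(\alpha)\otimes W(\beta),\qquad g_B(\alpha)=I_B\otimes W(\alpha)\otimes F. \tag{1}$$
Here $I_B$ is $0$ on $B\times\{0\}$, $F$ is $0$ on the pairs $(x,b)$ with $x\notin X_S$, and all other entries are $\infty$. The formula for $f_B$ is analogous.

### 4.2 A Criterion for Leakage

**Proposition 1.**

*(a) $K\in\mathrm{Leak}(G)$ if and only if $K\in\mathrm{Gap}(f_B,g_B)$ for some $B\in\mathcal R_K$.*

*(b) For each $B\subseteq X$, the set $\{K:B\in\mathcal R_K\}$ is effectively ultimately periodic.*

The proof is given in the appendix. By part (b), any aperiodic behavior must come from the events that have not yet been released.

**Theorem 1.** *Given $G$ and $K$ in binary, deciding whether $K$ is safe is PSPACE-complete.*

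*Proof.* We guess a witness for Proposition 1(a) letter by letter. Each operation $\mathrm{Post}_K$ is computed by a subset construction on $Q$, together with a binary counter for the load. For the tail, we keep the vector $I_B\otimes W(\alpha)$ with its entries truncated at $K$. This takes polynomial space, so Savitch's theorem gives the upper bound. For $\Sigma_r=\emptyset$, the problem is ordinary current-state opacity, which is PSPACE-hard [6]. ∎

## 5 Safe Capacities under Event-Triggered Release

**Definition 3.** Release in $G$ is *event-triggered* if there is a set $\Sigma_d\subseteq\Sigma_o$ of downgrading events such that a transition enters $X_r$ if and only if its event is in $\Sigma_d$.

This combines the trigger of [11] with the partial release of [8]. It includes the case $X_r=\emptyset$.

### 5.1 Characterization of the Leaking Capacities

Put $\Gamma=\Sigma_o\setminus\Sigma_d$. For a given $K$, every record factors uniquely as $z_0z_1w$, where

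- $z_0$ is empty or ends in a downgrading event;
- $z_1\in(\Gamma^*\Sigma_r)^{jK}$ for some $j\ge0$;
- $w$ contains no downgrading event, and $|w|_r<K$.

We call $z_0z_1$ the *settled prefix*.

**Lemma 2.** *Under event-triggered release, two strings have the same history if and only if they have the same settled prefix and the same observable projection.*

*Proof.* The release instants are determined by the record, and they all lie in the settled prefix. Hence the condition is sufficient, by Lemma 1. Conversely, $P_K(s)=z_0z_1P_o(w)$. The settled prefix is the part of this word up to its last letter in $\Sigma_d\cup\Sigma_r$, and it is empty if there is no such letter. ∎

The next proposition is the key step. A leak at a large capacity can be moved to a smaller one by treating the beginning of its tail as already released.

**Proposition 2.** *Under event-triggered release, one can compute $p\ge1$ such that, for every $K\ge p$,*
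$$K+p\in\mathrm{Leak}(G)\ \Longrightarrow\ K\in\mathrm{Leak}(G).$$

*Proof.* For a record $z$, let $B\cdot z$ be the set of states reached from $B$ by strings that have record $z$ and do not end in an unobservable event. Then $(B\cdot z)\cdot z'=B\cdot(zz')$.

Let $T$ be the relation on $2^X$ that relates $B$ to every $B\cdot z$ with $z\in\Gamma^*\Sigma_r$. Let $\mathcal I$ consist of the sets $\{x_0\}\cdot z_0$, where $z_0$ is empty or ends in a downgrading event. Put
$$\mathcal S_K=\bigcup_{j\ge0}\mathcal I\,T^{jK}.$$
Every string without downgrading events is quiet. Therefore Lemma 2 gives
$$K\in\mathrm{Leak}(G)\iff f_B(\alpha)<K\le g_B(\alpha)\ \text{ for some }B\in\mathcal S_K,\ \alpha\in\Gamma^*. \tag{2}$$

The powers of $T$ form a finite semigroup, so we can compute $p\ge1$ with $T^{2p}=T^p$. For $K\ge p$, we have $T^{K+p}=T^K$ and $T^p=T^{pK}$. Hence
$$\mathcal S_{K+p}=\mathcal S_K,\qquad \mathcal S_K\,T^p\subseteq\mathcal S_K. \tag{3}$$

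Now let $(B,\alpha)$ witness (2) for $K+p$. Choose a string $y$ from $B$ to a secret state with $P_o(y)=\alpha$ and load $m<K+p$.

*Case 1: $m<K$.* By (3), the same pair $(B,\alpha)$ is a witness for $K$.

*Case 2: $m\ge K$.* Since $m\ge p$, we can cut $y=y'y''$ just after its $p$th releasable event. Put $B'=B\cdot P(y')$ and $\alpha'=P_o(y'')$. Then $B'\in\mathcal S_K$ by (3), and $f_{B'}(\alpha')\le m-p<K$.

Every state of $B'$ is reached from $B$ with load $p$ and observable projection $P_o(y')$. Hence
$$K+p\le g_B(\alpha)\le p+g_{B'}(\alpha').$$
Thus $(B',\alpha')$ is a witness for $K$. ∎

**Theorem 2.** *A set $U\subseteq\mathbb N_+$ equals $\mathrm{Leak}(G)$ for some system $G$ with event-triggered release if and only if $U$ is ultimately periodic and divisor-closed.*

*Proof.* (if) Take the system $G_U$ of Example 1.

(only if) By Proposition 2, membership in $\mathrm{Leak}(G)$ is eventually constant in each residue class modulo $p$. Next, suppose that $K$ divides $K'$. The settled prefix for $K$ then determines the settled prefix for $K'$. By Lemma 2, a cover at capacity $K$ is also a cover at capacity $K'$. Thus every multiple of a safe capacity is safe. ∎

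### 5.2 Existence of a Safe Capacity

Although a period can be computed, the point from which periodicity holds cannot. To show this, we use an automaton that checks guards in the manner of [2]. Its construction is given in the appendix.

**Lemma 3.** *For a register machine without input, one can construct a min-plus automaton over its edges, called its checker, with the following properties on every path $\tau_1\cdots\tau_n$.*

*(i) There is an accepting run whose weights all equal $1$.*

*(ii) If the path is an execution, then every accepting run has weight at least $n$.*

*(iii) If the first failing guard is $\tau_i$, then some accepting run has total weight less than $n$ and weight $1$ on each of $\tau_{i+1},\dots,\tau_n$.*

**Theorem 3.** *Under event-triggered release, deciding whether every capacity is safe is PSPACE-complete. Deciding whether some capacity is safe, whether infinitely many are safe, or whether all large capacities are safe is $\Sigma^0_1$-complete in each case. The least safe capacity, when it exists, is not bounded by any computable function of the size of $G$.*

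*The last two assertions hold even if $X_r=\emptyset$, $|\Sigma_r|=1$, $|\Sigma_o|=2$ and capacity $\infty$ is safe.*

*Proof.* By divisor-closure, every capacity is safe if and only if capacity $1$ is safe. The first assertion follows from Theorem 1 and its proof.

Similarly, infinitely many capacities are safe if and only if one is. By Proposition 2, all large capacities are safe if and only if $K,\dots,K+p-1$ are safe for some $K\ge p$. Hence the other three problems are in $\Sigma^0_1$.

For hardness, take a register machine without input, and let $L\in\overline{\mathbb N}$ be the supremum of the lengths of its executions. We construct $G$, with $X_r=\emptyset$ and $\Sigma_r=\{h\}$, so that it displays paths *backwards*. For every path $\tau_1\cdots\tau_n$ with $n\ge1$, there is a secret record
$$h\tau_n\ h\tau_{n-1}\cdots h\tau_2\ \tau_1\ \#,$$
whose load is $n-1$. For every accepting run of the checker on this path, with weights $c_1,\dots,c_n$, there is a non-secret record
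$$h^{c_n}\tau_n\cdots h^{c_1}\tau_1\ \#.$$
Both languages are regular, and capacity $\infty$ is safe by Lemma 3(i). We claim that $\mathrm{Leak}(G)=\{K\in\mathbb N_+:K\le L\}$.

Suppose that $K\le L$, and take an execution of length $K$. Its secret record causes no flush. By Lemma 3(ii), every non-secret record with the same observable projection causes one. Hence $K$ is not safe.

Suppose that $K>L$, and consider the secret record of a path of length $n$.

*Case 1: $K$ does not divide $n$.* The record given by Lemma 3(i) agrees with the secret record through the $(n-1)$th occurrence of $h$. Its additional $h$ causes no flush, so it provides a cover.

*Case 2: $K$ divides $n$.* The first $K$ edges do not form an execution, so the first failing guard has index $i\le K$. The record given by Lemma 3(iii) agrees with the secret record through the $(n-K)$th occurrence of $h$, and its load lies between $n-K$ and $n-1$. The two records therefore have the same settled prefix, and Lemma 2 provides a cover.

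This proves the claim. If the machine simulates a deterministic counter machine, then $L<\infty$ if and only if that machine halts. This proves all three lower bounds. A computable bound on the least safe capacity would, together with Theorem 1, decide halting. Remark 2 reduces the observable alphabet to two events. ∎

## 6 Safe Capacities under State-Dependent Release

### 6.1 Realizing Arbitrary Gaps

Proposition 2 fails for state-dependent release. The reason is that a visit to a release state is invisible immediately after a flush. A non-secret string can therefore become a valid cover only because a flush has occurred.

**Lemma 4.** *Given min-plus automata for $f$ and $g$, one can construct a system $G$ with $|X_r|=|X_S|=|\Sigma_r|=1$ and $|\Sigma_o|=2$ such that $\mathrm{Leak}(G)=\mathrm{Gap}(f,g)$. If $g$ is finite wherever $f$ is finite, then capacity $\infty$ is safe.*

*Proof.* Let $\Delta$ be the alphabet of the automata. We use observable events $\Delta\cup\{\#\}$ and one releasable event $h$, and then apply Remark 2. The system silently chooses one of three branches.

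- The first follows the automaton for $f$. For each transition with letter $\tau$ and weight $c$, it generates $h^c\tau$. From a final state, $\#$ leads to the secret sink.
- The second does the same for $g$ and ends in the non-secret sink.
- The third generates any word over $\Delta\cup\{h\}$ that contains $h$. It then silently enters and leaves the unique release state, generates any further word over $\Delta\cup\{h\}$, and moves by $\#$ to the non-secret sink.

Let $s$ be a secret string with $P_o(s)=\alpha\#$.

*Case 1: $|s|_r\ge K$.* The third branch can copy the record of $s$ and visit the release state immediately after the $K$th occurrence of $h$. The buffer is empty at that instant, so this string covers $s$.

*Case 2: $|s|_r<K$.* No release occurs along $s$, whereas one occurs along every complete string of the third branch. Hence the covers of $s$ are the strings of the second branch with observable projection $\alpha\#$ and load less than $K$. Such a string exists if and only if $g(\alpha)<K$.

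Thus $K$ is unsafe exactly when $f(\alpha)<K\le g(\alpha)$ for some $\alpha$. The argument of Case 2 also applies to $K=\infty$. ∎

### 6.2 Characterization of the Leaking Capacities

For the upper bound, the difficulty is that a tail of load less than $K$ can contain arbitrarily many observable events. We will replace each stretch between consecutive releasable events by one of finitely many matrices, chosen independently of $K$. This uses the following standard consequence of Dickson's lemma [7], which is proved in the appendix. Inequalities and truncations are taken entrywise.

**Lemma 5.** *For every $S\subseteq\overline{\mathbb N}^{\,d}$, there is a finite set $\widehat S\subseteq\overline{\mathbb N}^{\,d}$ such that*

*(a) every $V\in S$ satisfies $V\le A$ for some $A\in\widehat S$;*

*(b) for every $A\in\widehat S$ and $K\in\mathbb N$, some $V\in S$ satisfies $V\ge\min(A,K)$.*

We can now prove the main result.

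**Theorem 4.** *For $U\subseteq\mathbb N_+$, the following are equivalent.*

1. *$U=\mathrm{Leak}(G)$ for some system $G$.*
2. *$U$ is a linear-time set.*
3. *$U=\mathrm{Leak}(G)$ for some system $G$ with $|X_r|=|X_S|=|\Sigma_r|=1$ and $|\Sigma_o|=2$ that is opaque with an unbounded buffer.*

*The system in 3 can be computed from a machine for $U$ and its constant $c$.*

*Proof.* The implication $3\Rightarrow1$ is immediate.

$(1\Rightarrow2)$ For $q,q'\in Q$ and $k\in\{0,1\}$, define
$$S_k(q,q')=\{W(P_o(y)):\ y\text{ labels a path from }q\text{ to }q'\text{ and }|y|_r=k\}.$$
Let $\widehat S_k(q,q')$ be the finite set given by Lemma 5.

We claim that $K\in\mathrm{Gap}(f_B,g_B)$ if and only if there are a number $m$ with $0\le m<K$, states $q_0,\dots,q_{m+1}\in Q$ and matrices $A_1,\dots,A_{m+1}$ such that

- $q_0\in B\times\{0\}$, and the first component of $q_{m+1}$ is secret;
- $A_i\in\widehat S_1(q_{i-1},q_i)$ for $i\le m$, and $A_{m+1}\in\widehat S_0(q_m,q_{m+1})$;
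- $I_B\otimes A_1\otimes\cdots\otimes A_{m+1}\otimes F\ge K$.

Suppose that $f_B(\alpha)<K\le g_B(\alpha)$. A path realizing $m=f_B(\alpha)$ splits into $m$ pieces of load one and a last, possibly empty, piece of load zero. By Lemma 5(a), we can choose $A_i$ above the matrix of the $i$th piece. By (1), the resulting product is at least $g_B(\alpha)\ge K$.

Conversely, suppose that the three conditions hold. By Lemma 5(b), there are paths $y_i$ from $q_{i-1}$ to $q_i$, with the prescribed loads, such that $W(P_o(y_i))\ge\min(A_i,K)$. Put $\alpha=P_o(y_1\cdots y_{m+1})$. Then $f_B(\alpha)\le m<K$. A sum of nonnegative terms that is at least $K$ remains at least $K$ when each term is truncated at $K$. Hence (1) gives $g_B(\alpha)\ge K$, which proves the claim.

A register machine for $\mathrm{Leak}(G)$ now works as follows. It first counts up to $K$ and determines $\mathcal R_K$ in its finite control, using Proposition 1(b). It chooses $B\in\mathcal R_K$ and guesses the states $q_i$ and matrices $A_i$ one at a time, while checking that $m<K$.

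The machine maintains the vector $I_B\otimes A_1\otimes\cdots\otimes A_i$. The finite entries are kept in registers, and the positions of the infinite entries are kept in the control. Since only finitely many matrices can occur, each multiplication takes a bounded number of copies, increments and comparisons. Finally, the machine checks the last state and the inequality. By Proposition 1(a), it accepts exactly $\mathrm{Leak}(G)$, in $O(K)$ steps.

$(2\Rightarrow3)$ Let $\mathcal M$ accept $U$ with constant $c$. We first turn the input into the length of an execution.

Let $\mathcal M_1$ be the machine without input that increments a new register $\mathsf k$ one or more times, copies it into the input register, runs $\mathcal M$, and may then idle at the final location. It can reach that location with $\mathsf k=K$ if and only if $K\in U$. In that case, it can do so within $(c+2)K$ steps.

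Put $N=c+5$. The machine $\mathcal M_2$ works in rounds of $N$ steps. Each round begins with $c+2$ steps of $\mathcal M_1$ and one increment of a new register $\mathsf t$. The round then ends in one of two ways:

- the machine takes two idle steps and starts another round; or
- if $\mathcal M_1$ is at its final location, the machine checks $\mathsf t\le\mathsf k$ and $\mathsf k\le\mathsf t$, and accepts.

Every accepting path of $\mathcal M_2$ has length divisible by $N$. The lengths of its accepting *executions* are exactly the numbers $NK$ with $K\in U$.

Let $f_0(\alpha)=|\alpha|-1$ if $\alpha$ is an accepting path of $\mathcal M_2$, and let $f_0(\alpha)=\infty$ otherwise. Let $g_0$ be the function of the checker of $\mathcal M_2$. Define
$$f=\lfloor f_0/N\rfloor,\qquad g=\lfloor g_0/N\rfloor .$$
Both functions are computed by min-plus automata: store the accumulated weight modulo $N$ in the state, and charge one unit whenever it reaches the next multiple of $N$.

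On an accepting path $\alpha$ of length $NK$, we have $f(\alpha)=K-1$. By Lemma 3, $g(\alpha)=K$ if $\alpha$ is an execution, and $g(\alpha)\le K-1$ otherwise. Therefore $\mathrm{Gap}(f,g)=U$, and $g$ is finite wherever $f$ is. Lemma 4 gives the required system. ∎

**Example 2.** The set consisting of $1$ and the composite numbers is a linear-time set. On input $K>1$, guess $d$ with $2\le d<K$. Then increment two registers together, resetting the second whenever it reaches $d$. Accept if the second is zero when the first reaches $K$. By Theorem 4, there is a finite system whose safe finite capacities are exactly the primes.

### 6.3 Decision Problems

**Theorem 5.** *Under state-dependent release, deciding whether*

- *every capacity is safe is $\Pi^0_1$-complete;*
- *some capacity is safe is $\Sigma^0_1$-complete;*
- *all large capacities are safe is $\Sigma^0_2$-complete;*
- *infinitely many capacities are safe is $\Pi^0_2$-complete.*

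*The lower bounds hold for the systems described in item 3 of Theorem 4.*

*Proof.* The upper bounds follow from Theorem 1.

For the lower bounds, let a deterministic counter machine enumerate a given recursively enumerable set $E$ without repetitions. Let $U$ be the set of numbers $K$ such that its $K$th step outputs an element. Simulating $K$ steps shows that both $U$ and $\mathbb N_+\setminus U$ are linear-time sets, with machines and constants that can be computed. Theorem 4 gives systems $G_1$ and $G_2$ with $\mathrm{Leak}(G_1)=U$ and $\mathrm{Leak}(G_2)=\mathbb N_+\setminus U$.

For $G_1$, every capacity is safe if and only if $E$ is empty, and all large capacities are safe if and only if $E$ is finite. For $G_2$, some capacity is safe if and only if $E$ is nonempty, and infinitely many are safe if and only if $E$ is infinite. Emptiness and finiteness of recursively enumerable sets are $\Pi^0_1$-complete and $\Sigma^0_2$-complete, respectively [12]. ∎

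We close with two cases in which all four questions are decidable. Under a *time-out* $K$, releases at $X_r$ are unchanged, but the capacity rule is replaced by a release at the $K$th observable event after the oldest held event. Safety is again defined by equality of histories.

**Proposition 3.**

*(a) If $|\Sigma_o|\le1$, then $\mathrm{Leak}(G)$ is effectively ultimately periodic.*

*(b) For every system, the set of safe time-outs is effectively ultimately periodic.*

The proof is given in the appendix. Part (a) shows that two observable events are necessary in Theorem 4.

**Remark 3.** Suppose that every cycle of $G$ containing a releasable event also contains an observable event. Then at most $|X|$ releasable events occur between consecutive observable events. A time-out $K$ therefore never holds more than $K|X|$ events. For such systems, time-outs give a lossless implementation with a bounded buffer whose safe parameters can all be computed.

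## 7 Case Study on a Cloud Logging Service

We illustrate the results with a small service modeled on the medical cloud example of [8]. The service unobservably starts either a sensitive job or a routine job. For each image, it performs a releasable operation $\mathtt{filt}$ and an observable operation $\mathtt{upload}$. A routine job also performs a releasable anonymization before the observable $\mathtt{return}$. The records of complete jobs with $m$ images are
$$(\mathtt{filt}\ \mathtt{upload})^m\ \mathtt{return}\qquad\text{and}\qquad(\mathtt{filt}\ \mathtt{upload})^m\ \mathtt{anon}\ \mathtt{return}.$$
The secret is that a sensitive job has just finished. At first there are no release states, so the service is opaque with an unbounded buffer. As in Example 1, a sensitive job with $m$ images is exposed exactly when $K$ divides $m+1$.

- **Images come in pairs.** Then $m+1$ ranges over the odd numbers, so exactly the even capacities are safe. A buffer of $64$ entries protects the secret, while a buffer of $1001$ entries does not.
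- **Each job also has one reference image.** Then $m+1$ ranges over the positive even numbers. Every $K$ divides one of them, so no finite capacity is safe.
- **A non-secret audit job is added to the second version.** It can perform any sequence of $\mathtt{filt}$ and $\mathtt{upload}$ operations before returning, and it silently visits a release state once, at any time after its first $\mathtt{filt}$. As in Lemma 4, it covers precisely the sensitive jobs that have caused a flush. A job is now exposed only when $K=m+1$, so exactly the odd capacities are safe.

In the last version, it is safe to publish each releasable event immediately, and it is safe to use an unbounded buffer, but a buffer of two entries reveals the secret. By Theorem 2, no system with event-triggered release behaves in this way.

## 8 Conclusion

We studied current-state opacity under the DIRM when the release buffer is flushed on reaching its capacity. Under event-triggered release, the possible sets of leaking capacities are the ultimately periodic divisor-closed sets. Under state-dependent release, they are the linear-time sets. Each given capacity can be verified in polynomial space, but in neither setting can the existence of a safe capacity be decided.

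Two questions remain open. The first is to characterize the leaking capacities when different classes of events have separate buffers. The second is whether the separation between the two triggers persists for initial-state and infinite-step opacity.

## Appendix: Remaining Proofs

**Proof of Proposition 1.**

(a) By Lemma 1, a history is specified by a sequence of signatures and a word $\alpha\in\Sigma_o^*$. The blocks with these signatures lead exactly to the states of some $B\in\mathcal R_K$, and every member of $\mathcal R_K$ arises in this way. The strings with this history are obtained by appending a quiet string with observable projection $\alpha$ and load less than $K$. One of them is secret if and only if $f_B(\alpha)<K$. None of them is non-secret if and only if $g_B(\alpha)\ge K$.

(b) Define $\mathrm{Post}^E$ and $\mathrm{Post}^F$ by conditions (E) and (F), respectively, with the comparison to $K$ omitted. Then $\mathrm{Post}_K(B,z,e)$ equals $\mathrm{Post}^E(B,z,e)$ if $|z|_r<K$, and it equals $\mathrm{Post}^F(B,z,e)$ if $|z|_r=K$.

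For fixed $B$, $e$ and $x'$, the set $\{z:x'\in\mathrm{Post}^E(B,z,e)\}$ is the image of a regular language under $P$. Taking Boolean combinations shows that
$$Z^E(B,B')=\{z:\ |z|_r\ge1\text{ and }\mathrm{Post}^E(B,z,e)=B'\text{ for some }e\}$$
is effectively regular. The same holds for the analogous language $Z^F(B,B')$.

At capacity $K$, some signature leads from $B$ to $B'$ if and only if $Z^E(B,B')$ contains a word of load less than $K$, or $Z^F(B,B')$ contains a word of load exactly $K$. The loads of a regular language are the lengths of a unary regular language. Hence both conditions are effectively ultimately periodic in $K$. Membership in $\mathcal R_K$ is reachability in a graph on the fixed vertex set $2^X$, so it is a Boolean combination of such conditions. ∎

**Proof of Lemma 3.**

Each edge $\tau$ sets each register $\mathsf x$ to the old value of some register $\pi_\tau\mathsf x$, plus a constant $d_\tau(\mathsf x)\in\{0,1\}$. For a guard, $\pi_\tau$ is the identity and $d_\tau=0$.

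The states of the checker are the ordered pairs of registers and one further state $\bot$. All states are initial, and only $\bot$ is final. The transitions reading $\tau$ are:

- $(\pi_\tau\mathsf x,\pi_\tau\mathsf y)\to(\mathsf x,\mathsf y)$ with weight $1+d_\tau(\mathsf y)-d_\tau(\mathsf x)$, for every pair $(\mathsf x,\mathsf y)$;
- $(\mathsf x,\mathsf y)\to\bot$ with weight $1$, if $\tau$ is the guard $\mathsf x\le\mathsf y$;
- $(\mathsf x,\mathsf y)\to\bot$ with weight $0$, if $\tau$ is the guard $\mathsf x<\mathsf y$;
- $\bot\to\bot$ with weight $1$.

All weights are nonnegative. The run that stays in $\bot$ proves (i).

Let $v_i$ be the register contents after $\tau_1\cdots\tau_i$, computed without regard to the guards. By induction on $i$, exactly one run on this prefix ends in $(\mathsf x,\mathsf y)$, and its weight is $i+v_i(\mathsf y)-v_i(\mathsf x)$.

Hence the remaining accepting runs correspond to the guards $\tau_i$ of the path. The run for $\tau_i$ has weight $1$ on all later edges. Its total weight is $n+v_{i-1}(\mathsf y)-v_{i-1}(\mathsf x)$ for the guard $\mathsf x\le\mathsf y$, and one less for the guard $\mathsf x<\mathsf y$. In both cases, this weight is less than $n$ exactly when the guard fails. This proves (ii) and (iii). ∎

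**Proof of Lemma 5.**

Give $\overline{\mathbb N}$ its compact order topology, and let $\widehat S$ be the set of maximal elements of the closure of $S$. This set is an antichain in $\overline{\mathbb N}^{\,d}$. Applying Dickson's lemma separately to each pattern of infinite coordinates shows that it is finite.

For $V\in S$, the elements of the closure that lie above $V$ form a nonempty compact set. Maximizing the coordinates one after another gives a maximal element above $V$. This proves (a).

For $A\in\widehat S$, consider the vectors that agree with $A$ on its finite coordinates and are at least $K$ on the others. They form a neighborhood of $A$, which must meet $S$. This proves (b). ∎

**Proof of Proposition 3.**

(a) With at most one observable event, $\alpha$ is determined by its length. By Parikh's theorem, the pairs $(|P_o(y)|,|y|_r)$ of quiet strings $y$ from $B$ to a secret state form an effectively semilinear set. The same holds for non-secret states. Thus $\mathrm{Gap}(f_B,g_B)$ is defined by a computable Presburger formula, so it is effectively ultimately periodic. The result follows from Proposition 1.

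(b) The proof of Lemma 1 does not depend on what triggers a release, so the lemma applies to time-outs as well. Define the *age* of a string as the number of observable events after its first releasable event, or zero if it has no releasable event.

Conditions (E) and (F) for a block $y=y'\sigma$ become:

- $|y|_r\ge1$, the age of $y$ is less than $K$, and $\delta(x,y)\in X_r$;
- the age of $y$ equals $K$, and $\sigma\in\Sigma_o$.

The age depends only on the record, and a finite transducer can output it in unary. Hence the proof of Proposition 1(b) applies with age in place of load.

It remains to treat the tails, which are now the quiet strings of age less than $K$. Fix $B$ and an observable word $\alpha$. If $|\alpha|<K$, then every quiet string with observable projection $\alpha$ is a tail. Otherwise, write $\alpha=\beta\gamma$ with $|\gamma|=K-1$ and $\beta$ nonempty. The tails are then the quiet strings with observable projection $\alpha$ in which no releasable event precedes the last event of $\beta$.

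Call $\alpha$, in the first case, or the marked word $\beta\diamond\gamma$, in the second, *revealing* if the strings just described reach a secret state from $B$ but no non-secret state. Neither description mentions $K$. By the subset construction, both kinds of revealing words form effectively regular languages.

A tail from $B$ reveals the secret at time-out $K$ if and only if some revealing $\alpha$ has $|\alpha|<K$, or some revealing $\beta\diamond\gamma$ has $|\gamma|=K-1$. Both conditions are effectively ultimately periodic in $K$. Intersecting with the time-outs at which $B$ is reachable, and taking the union over $B$, gives the set of unsafe time-outs. ∎
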